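# Ptychography Using Iterative Projections: Vortices and Stagnation in the Large Systems Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—With dense Gaussian measurements, simple non-convex iterations solve phase retrieval from a random start. We prove that the opposite holds in ptychography, where each measurement sees a small window of a large image. For a generic probe, a random image with $N$ pixels and a random start, the following holds with probability $1-e^{-cN}$: no sequence of sweeps of relaxed projections ever brings the squared error below $cN$. This covers the Kaczmarz method, the ptychographic iterative engine, error reduction and amplitude gradient descent, even when the order and the step sizes are chosen with knowledge of the true image. The obstruction is a winding of the phase, and taking more measurements per window does not remove it. We also show that every algorithm that uses data only within distance $R$ of each pixel leaves at least about $N/(16R^2)$ spurious phase vortices on average, and a mean squared phase-gradient error of order at least $R^{-2}\log R$. Both orders are attained.**

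## I. Introduction

We study phase retrieval from *local* measurements. An unknown image $x^*\in\mathbb C^\Omega$, on the grid $\Omega=\{0,\dots,L-1\}^2$ with $N=L^2$ pixels, is observed through

$$y_a=|a^Tx^*|,\qquad a\in\mathcal A, \tag{1}$$

where each known vector $a$ is supported on a window of fixed size. The task is to find $x^*$ up to a global phase.

This is the model of ptychography. A beam of X-rays, electrons or light is scanned over overlapping patches of a specimen, and a diffraction pattern is recorded at each position. The standard reconstruction methods project the current estimate onto the measured magnitudes, one group of measurements after another [1].

For dense random measurements, such iterations are well understood. Li, Gu and Lu [2] considered the Kaczmarz form of the method (see also [3]). They reduced its online dynamics to two order parameters and derived limiting ordinary differential equations. Tan and Vershynin [4] proved that the online method needs no special initialization. Random starts have also been analyzed for gradient descent [5] and message passing [6]. For smooth losses, the limiting equations extend to non-Gaussian vectors with independent entries [7]. For coded diffraction patterns, overparameterization gives a benign landscape [8].

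Much less is known for ptychography. Existing results give convergence to critical points [9], [10], convergence from a good initial guess [11], [12], or recovery by an explicit phase synchronization step [13]. Stagnation of projection methods has been reported for decades [14]. We know of no earlier theorem that decides whether these methods succeed from a random start in ptychography.

In this paper we show that, on a large random image, they do not. Our main result (Theorem 1) says that with overwhelming probability the solution is *unreachable*: every admissible choice of orders, blocks and step sizes fails forever. The constant in that theorem is extremely small. Our second result (Theorem 2) has explicit or absolute constants and applies to arbitrary algorithms. It determines how many vortices must remain after a given number of sweeps.

The proof of Theorem 1 localizes the order parameters of [2]. The difficulty is that projections with large steps and changing order need not decrease the loss, and their orbits need not approach a fixed point. We construct a finite pattern in the image on which all these algorithms reduce to one system of inequalities for a ring of phases. We then show that this system cannot unwind.

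Several ingredients have precedents. Stable twisted states are familiar for rings of oscillators [15], and weakly linked components for instability in phase retrieval [16]. Exponential test functions come from the theory of quasilinear parabolic equations [17], and rare regions from disordered systems [18]. Theorem 2 is a rigorous form of Kibble's mechanism of defect formation [19], related to height-function obstructions to local colorings [20]. Its logarithm comes from the ideas of Sandier [21] and Jerrard [22].

Section II describes the measurements and the algorithms. Section III contains the results and their proofs. All measurements are noiseless, and the probe is known.

## II. Ptychography by Iterative Projections

A *design* consists of integers $1\le h<s$ and a matrix $A\in\mathbb C^{m\times s^2}$. The windows are the $s\times s$ squares in $\Omega$ with lower left corner in $h\mathbb Z^2$, and we assume that $h$ divides $L-s$. Placing each row of $A$ on each window gives the set $\mathcal A$ of *rows*. The design stays fixed as $L\to\infty$. Distances between pixels are in the maximum norm. We write $\operatorname{sgn}u=u/|u|$, with $\operatorname{sgn}0=0$.

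```
Iterative Projections
Input: rows a, measurements y_a, initial image x_0.
repeat (one sweep)
    Split the rows into blocks and order the blocks.
    for each block I do
        Choose gains eta_a for a in I and apply (2).
```

The update is

$$x_k=x_{k-1}+\sum_{a\in I}\eta_a r_a\bar a,\qquad r_a=y_a\operatorname{sgn}(a^Tx_{k-1})-a^Tx_{k-1}. \tag{2}$$

Fix $\eta_0>0$. A schedule is *admissible* if every step satisfies

$$\eta_a\ge\eta_0,\qquad \Big\|\sum_{a\in I}\eta_a\bar aa^T\Big\|\le 2-\eta_0. \tag{3}$$

Blocks, orders and gains may change from sweep to sweep and may depend on anything, including $x^*$.

*Example 1:* Single rows with $\eta_a=\|a\|^{-2}$ give the complex version of the algorithm of [2], in sequential or reshuffled order. One block per window gives the object update of the extended ptychographic iterative engine [1]. A single block gives gradient descent on the loss

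$$\mathcal L(x)=\sum_a\big(|a^Tx|-y_a\big)^2.$$

For Fourier measurements, error reduction is the single-block case after each pixel is rescaled by the square root of its total illumination. This factor is bounded above and below and is $h$-periodic away from the boundary, so the proofs below apply unchanged.

We need a single bright pixel to be a valid holographic reference for its neighbors. Call a design *regular* if $A$ has full column rank and no zero entry, and if the following holds for the scan of the whole plane. For any pixels $b,j$ that share a window and any image $e$, the numbers

$$\operatorname{Re}\big(\overline{a(b)}\,a^Te\big),\qquad\text{for the rows }a\text{ whose window contains }b\text{ and }j, \tag{4}$$

determine $e(j)$ if $j\ne b$, and determine $\operatorname{Re}e(b)$ if $j=b$.

*Proposition 1:* The following designs are regular.

(i) Fourier ptychography with $h\le s/3$ and almost every probe $p\in\mathbb C^{s\times s}$. Here $A$ multiplies by $p$ and takes a zero-padded DFT of side at least $2s-1$.

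(ii) Almost every $A$ with $m\ge 2s^2-1$, for any $h<s$.

*Proof:* (i) Let $p_W$ be the probe placed on a window $W\ni b$ and extended by zero. Fourier inversion of (4) over the rows of $W$ gives, for each offset $d$,

$$\overline{p_W(b)}\,p_W(b+d)\,e(b+d)+p_W(b)\,\overline{p_W(b-d)\,e(b-d)}.$$

Taking $d=0$ gives $\operatorname{Re}e(b)$. Now let $j=b+d\ne b$. We are done if some window contains $b$ and $j$ but not $b-d$.

Otherwise take a window containing all three pixels. One of its two horizontal shifts by $h$ still contains $b$ and $j$. Indeed, if neither did, then $b$ and $j$ would lie in its outermost $h$ columns on opposite sides. This would give $|d_1|>s-2h\ge h$ and put $b-d$ outside the window.

We thus have two linear equations for $e(b+d)$ and $\overline{e(b-d)}$. Let $\beta\ne\beta'$ be the positions of $b$ within the two windows. The determinant is a difference of two monomials in $(p,\bar p)$, with distinct holomorphic parts $p(\beta+d)p(\beta')$ and $p(\beta)p(\beta'+d)$. It is therefore nonzero almost everywhere.

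(ii) As $a$ ranges over $\mathbb C^{s^2}$, the common kernel of the functionals (4) consists of the imaginary multiples of the unit vector at $b$. Hence some choice of $2s^2-1$ rows has this kernel, and then so does almost every choice. ■

In case (ii) with $m\ge4s^2-4$, the data of each window determine the image on it up to a phase [23]. An image without zeros can then be recovered window by window. The failure proved below holds for these designs too, so it is not caused by missing information.

## III. Stagnation in the Large Systems Limit

We measure performance by $d_k=\min_\alpha\|x_k-e^{\mathrm i\alpha}x^*\|^2$.

***Theorem 1:*** Fix a regular design and $\eta_0>0$. Let the pairs $(x^*(j),x_0(j))$ be i.i.d. with a fixed sub-Gaussian law. Suppose that, for some $r_0>0$, the support of this law contains a point $(\zeta,e^{\mathrm i\theta}\zeta)$ with $|\zeta|=r$ for every $r\in[0,r_0]$ and every $\theta$. Then there is $c_*>0$ such that, for all large $N$, the following holds with probability at least $1-e^{-c_*N}$. Under **every** admissible schedule,

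$$d_k\ge c_*N\quad\text{for all }k\ge0,$$

and $\mathcal L\ge c_*N$ at the end of every sweep.

*Remark 1:* The hypothesis holds if $x^*$ and $x_0$ are independent, with complex Gaussian pixels or with pixels uniform on the unit disc. For such $x^*$ it also holds if $x_0$ has the true moduli, with either random or constant phases.

In Sections III-A to III-C, the constants $c,C$ depend only on the design and $\eta_0$. We choose a small constant $\kappa>0$ in terms of them.

### A. Local Order Parameters

We first describe a pattern $z$, which we call a *necklace*. Let $n=2^H\ge4$, and let $D$ be a large even integer. For $1\le\ell\le n$ put $D_\ell=(1+v_2(\ell))D$, where $v_2(\ell)$ is the exponent of $2$ in $\ell$. These indices are cyclic, with $0$ identified with $n$.

Let $q$ be the largest multiple of $h$ below $s$, so that $2q\ge s$. The *beads* are the pixels $q(i_1,i_2)$ with $|i_1|+|i_2|=\frac12\sum_\ell D_\ell$, translated by a vector of $h\mathbb Z^2$ to lie at least $2s$ from the boundary of $\Omega$. They form a diamond-shaped cycle with three properties:

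- Consecutive beads share a window.
- A window contains at most two beads, and two beads in one window are consecutive.
- The distance between two beads is at least half the number of steps between them along the cycle.

Mark beads $o_1,\dots,o_n$, the *valleys*, with $2D_\ell$ steps from $o_\ell$ to $o_{\ell+1}$. Let $z$ vanish off the beads. At a bead that is $g$ steps from the nearest valley, let $z$ have modulus $\kappa^{-g}$ and an arbitrary phase.

*Island* $\ell$ consists of $o_\ell$ and the beads after it, up to but excluding $o_{\ell+1}$. Its brightest bead is its *peak*. Let $z_\ell$ be the restriction of $z$ to this island, and let $M_\ell=\|z_\ell\|^2\asymp\kappa^{-2D_\ell}$.

Let $B_\ell$ be the arc of beads from the peak of island $\ell-1$ to the peak of island $\ell$. Define

$$w_\ell(j)=e^{-\kappa(\operatorname{dist}(j,B_\ell)-s)_+},\qquad \|v\|_\ell^2=\sum_{j\in\Omega}w_\ell(j)|v(j)|^2 .$$

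Write $w_\ell(a)$ for the maximum of $w_\ell$ on the window of $a$. The weight varies by a factor $1+O(\kappa)$ on any window. It equals $1$ on windows meeting $B_\ell$, and it is $O(e^{-\kappa D/2})$ on windows containing a valley other than $o_\ell$.

The order parameters of an image $x$ are

$$\theta_\ell=\arg\sum_jx(j)\overline{z_\ell(j)},\qquad E_\ell=\|x-\hat x\|_\ell^2,$$

where $\hat x_\ell=e^{\mathrm i\theta_\ell}z_\ell$ and $\hat x=\sum_\ell\hat x_\ell$. We consider states that wind once. Thus we lift the phases to real numbers with $\theta_n=\theta_0+2\pi$, and put $\Delta_\ell=\theta_\ell-\theta_{\ell-1}$.

### B. Dimensionality Reduction

The order parameters obey a closed system of inequalities, whatever the schedule and the size of the image.

*Proposition 2:* Let $0<\epsilon\le\kappa^4$, and let $D$ be large in terms of $n$ and $\epsilon$. Suppose that, for all $\ell$, we have $\|x^*-z\|_\ell^2\le\epsilon$, and that $E_\ell\le\kappa^4$ and $|\Delta_\ell|\le\kappa^2$ at the start of a sweep. Then each bead stays within $\kappa$ of the starting value of $\hat x$ throughout the sweep. Moreover, there are $S_\ell\in[0,1]$ and $J_\ell\in\mathbb R$ such that the values $E'_\ell,\theta'_\ell$ after the sweep satisfy

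$$E_\ell'-E_\ell\le-cS_\ell+2\Delta_\ell J_\ell+C\epsilon, \tag{5}$$

$$E_\ell+\Delta_\ell^2+J_\ell^2\le C(S_\ell+\epsilon), \tag{6}$$

$$\big|M_\ell(\theta_\ell'-\theta_\ell)-(J_{\ell+1}-J_\ell)\big|\le C(S_\ell+S_{\ell+1}+\epsilon). \tag{7}$$

*Remark 2:* One can read $M_\ell$ as the inertia of an island, $J_\ell$ as the torque transmitted through a valley, and $S_\ell$ as the energy dissipated near it.

*Proof:* Hold $\hat x$ fixed during the sweep, and let $e=x-\hat x$ at its start. Let $e_a$ be the restriction of $x-\hat x$ to the window $W(a)$ just before row $a$ is used, and let $r_a$ be the residual at that moment. Call a row *bright* if its window contains a bead, and *dark* otherwise. Let $\mathcal C_\ell$ be the set of rows whose window meets both islands $\ell-1$ and $\ell$. Define

$$S_\ell=\sum_aw_\ell(a)|r_a|^2,\qquad J_\ell=-\sum_{a\in\mathcal C_\ell}\eta_a\operatorname{Im}\big(r_a\overline{a^T\hat x_\ell}\big).$$

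Fix $\ell$ and drop it from $w,E,S,J,\Delta$. By (3), $\eta_a\le C$. On the windows of $\mathcal C_\ell$, the only nonzero entry of $\hat x_\ell$ has modulus one, so $J^2\le CS$. Each pixel is moved by a bounded number of rows, so

$$\sum_aw(a)\big\|e_a-e|_{W(a)}\big\|^2\le CS,\qquad \sum_aw(a)\|e_a\|^2\le C(E+S). \tag{8}$$

These bounds, and Steps 1 and 2 below, also hold for any initial part of the sweep, with sums restricted to the rows used so far.

*Step 1: one row.* Assume for now that $\|e_a\|\le\kappa$ for all bright rows used so far. Write $u=a^Tx$, $\hat u=a^T\hat x$ and $\sigma=\operatorname{sgn}u$. Put

$$\xi_a=\kappa\|e_a\|+\begin{cases}\big|y_a-|\hat u|\big|,&a\notin\mathcal C_\ell,\\ \big|y_a-|a^Tz|\big|+\kappa|\Delta|,&a\in\mathcal C_\ell.\end{cases}$$

We have $|\hat u|=|a^Tz|$ unless $a$ meets two islands. At the other valleys the difference is $O(1)$ and the weight is $O(e^{-\kappa D/2})$. Hence

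$$\sum_aw(a)\xi_a^2\le C\kappa^2(E+S+\Delta^2)+C\epsilon. \tag{9}$$

For a dark row $\hat u=0$, so

$$a^Te_a=-r_a+O(\xi_a). \tag{10}$$

For a bright row, let $b$ be the brightest bead in its window. It dominates $\hat u$. Therefore $|\hat u|\ge c$, $\sigma=\operatorname{sgn}(a(b)\hat x(b))+O(\kappa)$, and $r_a=(y_a-|u|)\sigma$. Also

$$\operatorname{Re}(\bar\sigma a^Te_a)=|u|-|\hat u|+\tfrac12|\hat u|\,|\sigma-\operatorname{sgn}\hat u|^2=|u|-|\hat u|+O(\|e_a\|^2).$$

If $a\in\mathcal C_\ell$, rotating $\hat x_\ell$ by the angle $-\Delta$ turns $|\hat u|$ into $|a^Tz|$. Taylor expansion gives $|\hat u|-|a^Tz|=\operatorname{Re}(\bar\sigma\,\mathrm i\Delta\, a^T\hat x_\ell)+O(\kappa|\Delta|)$. Thus every bright row satisfies

$$\operatorname{Re}\Big(\bar\sigma\, a^T\big(e_a+\mathbf 1_{a\in\mathcal C_\ell}\,\mathrm i\Delta\hat x_\ell\big)\Big)=|u|-y_a+O(\xi_a). \tag{11}$$

Multiply (10) by $\bar r_a$ and (11) by $y_a-|u|$. For every row, we obtain

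$$\operatorname{Re}(\bar r_aa^Te_a)=-|r_a|^2-\mathbf 1_{a\in\mathcal C_\ell}\,\Delta\operatorname{Im}\big(r_a\overline{a^T\hat x_\ell}\big)+O(|r_a|\xi_a). \tag{12}$$

*Step 2: energy.* Condition (3) gives $\|\sum_I\eta_at_a\bar a\|^2\le(2-\eta_0)\sum_I\eta_a|t_a|^2$ for all numbers $t_a$. Apply this with $t_a=\sqrt{w(a)}\,r_a$, and recall that $w$ is nearly constant on windows. One step then increases $\|x-\hat x\|_\ell^2$ by at most

$$\sum_{a\in I}\eta_aw(a)\Big[2\operatorname{Re}(\bar r_aa^Te_a)+(2-\eta_0+C\kappa)|r_a|^2+C\kappa|r_a|\,\|e_a\|\Big].$$

Summing over steps and using (12), (9) and Young's inequality gives

$$\|x-\hat x\|_\ell^2-E\le-cS+2\Delta J+C\kappa^2(E+\Delta^2)+C\epsilon. \tag{13}$$

Since $J^2\le CS$, it follows that $\|x-\hat x\|_\ell^2+S\le C\kappa^4\le\kappa^2$. This holds for all $\ell$, and every bright window has weight one for some $\ell$. The assumption of Step 1 therefore holds at the next step, and by induction throughout the sweep.

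*Step 3: the residuals control the error.* If a pixel $j$ lies in a window without beads, (10) and the column rank of $A$ give

$$|e(j)|\le C\sum_{a:\,j\in W(a)}\Big(|r_a|+\xi_a+\big\|e_a-e|_{W(a)}\big\|\Big). \tag{14}$$

Otherwise let $b$ be a brightest bead sharing a window with $j$. It is the brightest bead of every window containing both $b$ and $j$. In (11), replace $\sigma$ by $\operatorname{sgn}(a(b)\hat x(b))$, at a cost $O(\xi_a)$. We then have bounds on the functionals (4) of a fixed unimodular multiple of one vector. That vector is $e$, with $\mathrm i\Delta\hat x(o_\ell)$ added at $o_\ell$ when $b$ is the bead preceding $o_\ell$.

Regularity now gives (14), with a uniform constant because there are finitely many pairs $(b,j)$ up to translation. Two cases need comment.

- If $j=o_\ell$, both neighboring beads may serve as $b$. The two choices bound $e(o_\ell)$ and $e(o_\ell)+\mathrm i\Delta\hat x(o_\ell)$, so they also bound $|\Delta|$.
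- If $j=b$, then $j$ is the peak of some island $\ell'$, and only the component of $e(j)$ parallel to $\hat x(j)$ is bounded. The definition of $\theta_{\ell'}$ gives $\operatorname{Im}\sum e\,\overline{\hat x_{\ell'}}=0$. So the other component is at most $\sum_{b'\ne j}\kappa^{t(b')}|e(b')|$, where $b'$ runs over the island and $t(b')$ is its number of steps from the peak. By Cauchy–Schwarz, these components contribute at most $C\kappa^2E$ to $E$.

Square these bounds and sum them with weights. By (8) and (9),

$$E+\Delta^2\le CS+C\kappa^2(E+\Delta^2)+C\epsilon.$$

This proves (6). It also lets us absorb the term $C\kappa^2(E+\Delta^2)$ in (13).

*Step 4: the phases.* After the sweep, $\sum x\,\overline{\hat x_\ell}$ has real part $M_\ell+O(\sqrt{M_\ell})$ and imaginary part

$$\Gamma_\ell=\sum_a\eta_a\operatorname{Im}\big(r_a\overline{a^T\hat x_\ell}\big).$$

Since $r_a\bar u$ is real, $\operatorname{Im}(r_a\overline{a^T\hat x})=O(|r_a|\,\|e_a\|)$. So the rows meeting only island $\ell$ contribute errors of this size. The rows of $\mathcal C_\ell$ contribute $-J_\ell$. The rows of $\mathcal C_{\ell+1}$ contribute $J_{\ell+1}$, up to the same errors.

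Each of these rows has $w_\ell(a)=1$ or $w_{\ell+1}(a)=1$. By (8) and (6), the errors total at most $C(S_\ell+S_{\ell+1}+\epsilon)$. Hence $\Gamma_\ell=O(1)$ and $M_\ell(\theta_\ell'-\theta_\ell)=\Gamma_\ell+O(M_\ell^{-1/2})$, which gives (7).

Finally, updating the phases moves $\hat x$ by at most $C\sum_\ell M_\ell^{-1/2}\le\epsilon$ in norm. Thus (13) gives (5). ■

### C. The Reduced Dynamics Cannot Unwind

The schedule controls the torques only up to constant factors. It might still try to gather the whole winding at one valley, where the phase could slip. The hierarchy of the masses $M_\ell$ prevents this.

Let $z^\circ=\sum_\ell e^{2\pi\mathrm i\ell/n}z_\ell$.

*Proposition 3:* There are $n$, $D$ and $\epsilon',\delta'>0$ with the following property, for all phases of the beads. If

$$\|x^*-z\|_\ell^2+\|x_0-z^\circ\|_\ell^2\le\epsilon'\quad\text{for all }\ell, \tag{15}$$

then under every admissible schedule, at the start of every sweep and for all $\ell$,

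$$E_\ell\le\kappa^4,\qquad 0<\Delta_\ell\le\kappa^2,\qquad \sum_aw_\ell(a)\big(|a^Tx|-y_a\big)^2\ge\delta'.$$

*Proof:* Here $o(1)$ refers to $D\to\infty$ with all other parameters fixed, uniformly over schedules.

*Step 1: averaging.* From (5) and (6), $E_\ell'\le(1-c)E_\ell+C(\Delta_\ell^2+\epsilon)$. So there is $\delta\in(0,\kappa^2]$ such that $E_\ell\le\kappa^4$ persists as long as $|\Delta_\ell|\le\delta$ and $\epsilon\le\delta^2$.

Group the sweeps into *epochs* of $T=\lceil1/\epsilon\rceil$ sweeps. Suppose that an epoch starts with $0<\Delta_\ell\le\delta/2$ and $\epsilon\le c\Delta_\ell^2$ for all $\ell$, where $c$ is small. By (6) and (7), $\theta_\ell$ moves by at most $CT/M_\ell=o(1)$ during the epoch, so Proposition 2 applies throughout it. Averaging (5) and (6) over the epoch gives

$$\Delta_\ell^2+\bar J_\ell^2+\bar S_\ell\le C\Delta_\ell\bar J_\ell+C\epsilon,$$

where bars denote epoch averages. The last term can be absorbed on the left. Hence $\bar J_\ell\asymp\Delta_\ell$ and $\bar S_\ell\le C\Delta_\ell^2$. The phases $\theta^+_\ell$ after the epoch therefore satisfy

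$$\frac{M_\ell}{T}(\theta_\ell^+-\theta_\ell)=\bar J_{\ell+1}-\bar J_\ell+\chi_\ell,\qquad \frac{\Delta_\ell}{K}\le\bar J_\ell\le K\Delta_\ell,\qquad|\chi_\ell|\le K(\Delta_\ell^2+\Delta_{\ell+1}^2). \tag{16}$$

The constant $K\ge1$ does not depend on $n$, $\epsilon$ or $D$.

*Step 2: parameters.* Put $\lambda=8K^2$ and $\gamma=e^{-2\pi\lambda}/(8K^2)$. Every integer $0<\mu<n$ is the midpoint of a unique dyadic interval $[\mu_-,\mu_+]\subset[0,n]$. Call the phases *spread* if

$$\rho_\mu:=\frac{\theta_\mu-\theta_{\mu_-}}{\theta_{\mu_+}-\theta_{\mu_-}}\in[\gamma,1-\gamma]\quad\text{for all }\mu.$$

Spread phases satisfy $2\pi\gamma^H\le\Delta_\ell\le2\pi(1-\gamma)^H$. Choose $H$ so that this upper bound is at most $\min(\delta/2,1/\lambda)$. Then choose $\epsilon$ to be a small multiple of $\gamma^{2H}$. Now (16) holds for every epoch that starts with spread phases.

For small $\epsilon'\le\epsilon$, condition (15) gives $E_\ell\le\kappa^4$ and $\rho_\mu\in[1/3,2/3]$ initially. We claim that, for large $D$, the phases are spread after every epoch.

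*Step 3: a Lyapunov function for each dyadic interval.* Suppose that the claim first fails after epoch $t_1$. The system (16) is invariant under $\theta_\ell\mapsto-\theta_{n-\ell}$, so we may assume that $\rho_\mu(t_1)>1-\gamma$ for some $\mu$. Let $t_0$ be the least epoch such that $\rho_\mu\ge1-2\gamma$ on $[t_0,t_1]$. Then $\rho_\mu(t_0)=1-2\gamma+o(1)$.

For $\mu_-\le\ell\le\mu_+$ put

$$g_\ell=\min(\ell-\mu_-,\,\mu_+-\ell),\qquad f_\ell=e^{\lambda(\theta_\ell-\theta_{\mu_-})},\qquad G_\ell=g_\ell f_\ell,\qquad V=\sum_\ell M_\ell G_\ell.$$

By the choice of the $D_\ell$, we have $M_\mu=o(M_{\mu_\pm})$, and $M_\ell=o(M_\mu)$ for all other interior $\ell$. So the motion of $\theta_{\mu_-}$ and the second-order Taylor terms change $V$ by $o(1)$ per epoch. Summation by parts in (16) gives

$$\frac{V^+-V}{\lambda T}\le\sum_{\mu_-<\ell\le\mu_+}\Big[-\bar J_\ell(G_\ell-G_{\ell-1})+K\Delta_\ell^2(G_\ell+G_{\ell-1})\Big]+o(1).$$

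Let $\tilde g_\ell$ and $\tilde f_\ell$ denote the averages of the values at $\ell-1$ and $\ell$. Then

$$G_\ell-G_{\ell-1}=\tilde g_\ell(f_\ell-f_{\ell-1})\pm\tilde f_\ell,$$

with the plus sign for $\ell\le\mu$. Moreover,

$$f_\ell-f_{\ell-1}=2\tilde f_\ell\tanh(\lambda\Delta_\ell/2)\ge\tfrac12\lambda\Delta_\ell\tilde f_\ell,\qquad G_\ell+G_{\ell-1}\le4\tilde g_\ell\tilde f_\ell .$$

Since $\lambda=8K^2$, the term $\bar J_\ell\tilde g_\ell(f_\ell-f_{\ell-1})$ outweighs the quadratic term. Using $1\le\tilde f_\ell\le e^{2\pi\lambda}$, we find that between $t_0$ and $t_1$,

$$\frac{V^+-V}{\lambda T}\le(\theta_{\mu_+}-\theta_{\mu_-})\Big[-\frac{\rho_\mu}{K}+Ke^{2\pi\lambda}(1-\rho_\mu)\Big]+o(1)\le-\frac{\gamma^H}{K}+o(1).$$

Thus $V$ decreases in each epoch by an amount bounded below independently of $D$. As $0\le V\le n^2e^{2\pi\lambda}M_\mu$ at these epochs, the ratio $(t_1-t_0)/M_\mu$ is bounded. The much heavier endpoints $\theta_{\mu_\pm}$ therefore move by $o(1)$ during $[t_0,t_1]$.

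Also $V/(g_\mu M_\mu)=f_\mu+o(1)$, so $\theta_\mu-\theta_{\mu_-}$ increases by at most $o(1)$. Hence $\rho_\mu(t_1)\le1-2\gamma+o(1)$. This is a contradiction for large $D$, and it proves the first two assertions.

*Step 4: the loss.* After decreasing $\eta_0$ at the outset, we may assume that a sweep consisting of one block with gains $\eta_0$ is admissible. Apply (6) to such a sweep from the current state. Its $S_\ell$ is at most the weighted loss, while $\Delta_\ell\ge\gamma^H$ and $\epsilon$ is a small multiple of $\gamma^{2H}$. This gives the last assertion. ■

*Proof of Theorem 1:* Scaling $x^*$ and $x_0$ by $\tau>0$ scales all iterates by $\tau$. Choose $\tau$ with $\tau|z|\le r_0$. Choose the phases of the beads so that every pair $(\tau z(j),\tau z^\circ(j))$ lies in the support of the pixel law. Let $w=\max_\ell w_\ell$ and $3\epsilon''=\tau^2\epsilon'$. Call a copy of the necklace *active* if

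$$Y=\sum_jw(j)\Big(|x^*(j)-\tau z(j)|^2+|x_0(j)-\tau z^\circ(j)|^2\Big)\le3\epsilon''.$$

Fix a finite set $F$ containing the beads, so large that the terms outside $F$ have total mean at most $\epsilon''/2$. The terms in $F$ sum to at most $\epsilon''$ with some probability $2p_0>0$.

Pack $\Omega$ with at least $N/(2\Lambda^2)$ disjoint squares of large fixed side $\Lambda$, each with a copy of $F$ near its center. By Markov's inequality, the part of $Y$ from a copy's own square is at most $2\epsilon''$ with probability at least $p_0$. These events are independent. Except with exponentially small probability, at least $p_0N/(4\Lambda^2)$ of them occur.

The remaining parts of $Y$, summed over all copies, are at most $C'e^{-\kappa\Lambda/4}(\|x^*\|^2+\|x_0\|^2)$, where $C'$ does not depend on $\Lambda$. The two squared norms are $O(N)$ except with exponentially small probability. For large $\Lambda$, fewer than $p_0N/(8\Lambda^2)$ copies therefore have a remaining part above $\epsilon''$. At least $p_0N/(8\Lambda^2)$ copies are active.

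Proposition 3 applies to each active copy, for all schedules at once. At any time and for any $\alpha$, one of its phases $\theta_\ell$ is within $\kappa^2$ of $\alpha+\pi$ modulo $2\pi$. By Proposition 2,

$$|x_k(o_\ell)-e^{\mathrm i\alpha}x^*(o_\ell)|\ge\tau.$$

Summing over the active copies bounds $d_k$ from below. The weights of different copies have a bounded sum, so the last assertion of Proposition 3 bounds $\mathcal L$ in the same way. ■

### D. How Many Vortices Must an Algorithm Leave?

Theorem 1 uses rare patterns to keep a winding alive forever. We now show that windings are created everywhere, and by every local algorithm.

Let $x$ be an estimate of an image $x^*$ without zeros, and put $\phi=\operatorname{sgn}(x/x^*)$. Where $x$ vanishes, give $\phi$ an independent uniform phase. On each grid edge $jj'$ directed right or up, let $\omega\in(-\pi,\pi]$ be the argument of $\phi(j')/\phi(j)$. Reversing the edge changes the sign of $\omega$. Thus $\omega$ is the error in the phase gradient.

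The sum of $\omega$ around a loop, divided by $2\pi$, is its integer *winding*. A unit square with nonzero winding is a *vortex*, and that winding is its *charge*.

An algorithm has *range* $R$ if $x(j)$ depends only on the windows and the initial values that lie within distance $R$ of $j$. It may also use independent random choices. We consider two situations.

- **(A)** The image is arbitrary, the entries of $x_0$ are independent and symmetric, and the output is an odd function of $x_0$.
- **(B)** The entries of $x^*$ are independent and symmetric, $x_0$ is deterministic or independent of $x^*$, and the algorithm is arbitrary.

*Example 2:* After $t$ iterations, error reduction, gradient descent and the Douglas–Rachford method are odd in $x_0$ and have range $O(st)$. Situation (B) includes flat starts and convolutional networks.

The randomized algorithm of [2] is also covered, with or without replacement. A given chain of $r$ distinct rows is used in order during $t$ passes with probability at most $t^r/r!$, and there are at most $NC^r$ chains of overlapping rows. So the range is $O(t+\log N)$ with high probability over the order.

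***Theorem 2:*** Let $2\le R\le L/10$. In situations (A) and (B), every algorithm of range $R$ satisfies

$$\mathbb E\,\#\{\text{vortices}\}\ge\frac14\Big\lfloor\frac{L-1}{2R+1}\Big\rfloor^2,\qquad \frac1N\,\mathbb E\sum_{\text{edges}}\omega^2\ge c\,\frac{\log R}{R^2},$$

with an absolute constant $c>0$. If each window's data determine $x^*$ on it up to a phase, and $R\ge2s$, then some algorithm of range $R$ attains both bounds up to absolute factors.

The proof uses a deterministic fact. Let $Q$ be a square of pixels, or a discrete torus. Link two vortices of $Q$ when their distance is at most $4t$, and call the components *$t$-clusters*. A cluster is *inner* if all unit squares within distance $2t$ of it lie in $Q$.

*Proposition 4:* For every sufficiently small absolute constant $c_0>0$, the following holds. If $R\ge2$ and $\sum_Q\omega^2\le c_0\log R$, then there is $t\le\sqrt R$ for which every inner $t$-cluster has total charge zero. The diameters of the $t$-clusters sum to at most $4c_0\sqrt R\log R$.

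*Proof:* Each vortex has $\sum\omega^2\ge\pi^2$ on its four edges, so the number of vortices is $v\le c_0\log R$. This gives the bound on diameters.

Let $l_t$ be the total length of the edges of length at most $4t$ in a minimum spanning tree of the vortices. These edges connect each $t$-cluster. The $2t$-neighborhood of a cluster therefore has area at most $C(t^2+tl_t)$.

Suppose that there is a charged inner cluster for each $t=1,4,16,\dots$ up to $\sqrt R$. Define $\psi$ on unit squares to be $1$ within distance $t$ of this cluster, $0$ beyond distance $2t$, and linear in the distance in between. Sum $\psi$ against the charges and sum by parts:

$$2\pi\le\sum_{\text{edges}}|\omega|\,|\nabla\psi|,\qquad\sum|\nabla\psi|^2\le C(1+l_t/t).$$

So the edges where $\nabla\psi\ne0$ carry $\sum\omega^2\ge c/(1+l_t/t)$. These edges separate unit squares whose distance from the set of all vortices lies in $[t,2t]$. Different scales thus use different edges.

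There are $\nu\asymp\log R$ scales, and $\sum_tl_t/t\le Cv$. By Cauchy–Schwarz, $\sum_Q\omega^2\ge c\nu^2/(\nu+Cv)\ge c\log R$. This is a contradiction when $c_0$ is small. ■

*Proof of Theorem 2:* Condition on the algorithm's own random choices and, in situation (B), on $x_0$. Then $\phi(j)$ is a function of independent symmetric variables attached to the pixels within distance $R$ of $j$. It changes sign when all of them do. In situation (B), this is because $-x^*$ and $x^*$ have the same data.

*Vortices.* Take a square loop of odd side at least $2R+1$. From its center, divide the pixels into three regions: the right half, the upper left quadrant and the lower left quadrant. The upper right, upper left and lower left corners of the loop each depend on one region only. They cut the loop into three arcs, each depending only on the regions of its two endpoints.

Now negate the variables in some of the regions. The sum of $\omega$ along an arc is unchanged if both of its regions, or neither, are negated. If exactly one is negated, the sum along arc $i$ changes by an amount $\delta_i$ that does not depend on which one. This $\delta_i$ is an odd multiple of $\pi$, because exactly one endpoint changes sign.

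Let $\Sigma$ be the original sum around the loop. Negating no region or one region gives the four sums

$$\Sigma,\qquad\Sigma+\delta_1+\delta_2,\qquad\Sigma+\delta_2+\delta_3,\qquad\Sigma+\delta_3+\delta_1 .$$

They cannot all vanish, since that would force $\delta_1=0$. They all have the same law. Hence

$$\mathbb P(\text{the loop has nonzero winding})\ge1/4. \tag{17}$$

A loop with nonzero winding encloses a vortex. Tiling $\Omega$ by squares of side $2R+1$ proves the first bound.

*Gradient error.* Take a square $Q$ of side $8R+1$ and the $R$ concentric loops of sides $2R+1,2R+3,\dots,4R-1$. By (17), with probability at least $1/7$, at least $R/8$ of these loops have nonzero winding.

Suppose that this occurs and that $\sum_Q\omega^2\le c_0\log R$. For the scale $t$ of Proposition 4, fewer than $R/8$ loops split a cluster. Every other loop encloses only whole inner clusters and so has winding zero. This is a contradiction. Thus $\mathbb E\sum_Q\omega^2\ge(c_0/7)\log R$, and we sum over disjoint squares $Q$.

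*Attainment.* The windows within distance $R$ of $j$ determine $x^*$ within distance $R/2$ of $j$, up to one phase. With $x_0$ i.i.d. complex Gaussian, output

$$x(j)=x^*(j)\operatorname{sgn}Z(j),\qquad Z(j)=\sum_{j'}\big(R/2-|j-j'|\big)_+\,\overline{\operatorname{sgn}x^*(j')}\,x_0(j').$$

The unknown phase cancels, so this algorithm has range $R$. The Gaussian field $Z$ has variance of order $R^4$, and its increments along edges have variance $O(R^2)$.

The ratio of two independent standard complex Gaussians exceeds $t$ in modulus with probability $1/(1+t^2)$. Regressing an increment on $Z(j)$ therefore gives $\mathbb P(|\omega|>t)\le C/(Rt)^2$. Integration gives $\mathbb E\,\omega^2\le CR^{-2}\log R$. Every vortex has an edge with $|\omega|\ge\pi/2$, so a unit square is a vortex with probability $O(R^{-2})$. ■

For periodic scans, Proposition 4 also gives traps that need no rare pattern. They exist even for pure phase objects.

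*Proposition 5:* Let the windows wrap around the torus $(\mathbb Z/L\mathbb Z)^2$, where now $h$ divides $L$. Suppose that $|Av|$ determines every $v$ up to a phase, and that $1\le|x^*(j)|\le B$ for all $j$. For large $L$, the loss $\mathcal L$ has a local minimizer at squared distance at least $cN$ from the solutions. Here $c$ and the threshold for $L$ depend only on the design and $B$.

*Proof:* In finite dimension, injectivity implies $\big\||Av|-|Av'|\big\|\ge c\min_\alpha\|v-e^{\mathrm i\alpha}v'\|$ [24]. Neighboring pixels share a window. So $\mathcal L(x)$ bounds both $\sum\omega^2$ and the number of zeros of $x$, up to a constant factor.

The twisted image $x^*(j)e^{2\pi\mathrm ij_1/L}$ has loss at most a constant $C_1$. On the compact set $\{\mathcal L\le C_1\}$, Proposition 4 with $R=L$ shows that all but $o(L)$ horizontal circles have a common winding. This common value is locally constant, because only $O(1)$ circles contain a zero or an edge with $|\omega|\ge\pi/2$. Minimizing $\mathcal L$ over the part of the set where the value is $1$ therefore gives a local minimizer.

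For this minimizer, at least $L/4$ circles have winding $1$ and $\sum\omega^2\le C/L$. Fix any $\alpha$. By Cauchy–Schwarz, on each such circle $\phi$ spends at least $cL$ pixels in the half circle opposite to $e^{\mathrm i\alpha}$. At those pixels $|x-e^{\mathrm i\alpha}x^*|\ge1$. ■

## IV. Conclusions

The success of randomly started projection methods for dense measurements does not carry over to ptychography. Every local algorithm creates vortices, at a density that we determined up to a constant factor. On a large random image, a positive density of windings survives every admissible sequence of projections.

The results have limits. The constant in Theorem 1 comes from a very rare pattern with a wide dynamic range, so it does not predict the image size at which stagnation appears in practice. That theorem also does not cover sampling with replacement, reflection methods, a constant initial image, or pure phase objects. In those cases Theorem 2 shows that vortices form, and whether they eventually disappear remains open.
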